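# Limits of Step Length Adaptation on the Parabolic Ridge with Superquadratic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the $(\mu/\mu,\lambda)$-ES with isotropic mutations can advance on the parabolic ridge when its mutation strength is controlled in the best possible way. The search space has any fixed dimension $N\ge4$. The noise is Gaussian, with a strength proportional to the $p$th power of the search point's distance from the ridge axis, where $p>2$. It is shown that no step length rule has a positive long term progress rate. The fastest growth of the fitness that can be sustained with positive probability is of order $t/(\ln t)^{2/(p-2)}$ for $p\le4$ and of order $t/(\ln t)^{p/(2p-4)}$ for $p\ge4$. For $p\ne4$ the optimal constant is found as well. For $p<4$ it involves the first zero of a Bessel function. Cumulative step length adaptation falls short of the optimum by a power of $t$.

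**Keywords:** Evolution strategies, noise, ridge functions, step length adaptation, performance bounds, stochastic control

## 1. Introduction

Ridge functions test whether an evolution strategy can keep moving in one direction while being penalised for straying in all others. Oyman and Beyer [13] compute the progress rate of the $(\mu/\mu,\lambda)$-ES on the noise-free parabolic ridge. Arnold and Beyer [3] add noise whose strength depends on the distance from the ridge axis, and they analyse cumulative step length adaptation in the limit of infinite search space dimensionality. Further ridge topologies and adaptation mechanisms are treated in [2, 4].

The hardest scenario in [3] is that of cubically increasing noise. A strategy that strays too far from the axis can then no longer detect the way back. It is concluded in [3] that sufficiently small mutation strengths nonetheless give positive progress at every noise level, and that cumulative step length adaptation fails to find them when the noise is strong. In a finite-dimensional space, however, the distance from the axis fluctuates, and a single large fluctuation can end the run. This raises a question that a stationary analysis cannot answer: *how much progress can the best conceivable step length rule make if it must never lose the ridge?*

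Rigorous results for finite dimension address other situations. They include the analysis of cumulative step length adaptation on linear functions [6] and theorems on linear convergence to an optimiser [7, 14]. Closest in spirit are bounds that cover whole classes of step length rules. Jebalia, Auger, and Liardet [9] bound the convergence rate of the noise-free $(1+1)$-ES and attain the bound on the sphere with a rule that knows the distance from the optimiser. Astete-Morales, Cauwet, and Teytaud [5] limit the convergence rate of evolution strategies under additive noise. No bound of this kind appears to be known for noisy ridges.

This paper answers the question for all $N\ge4$, all $1\le\mu<\lambda$, and all noise exponents $p>2$, except for the value of one constant at $p=4$. The noise strength is that at the search point, as in the calculations of [3]. For cubic noise, every step length rule almost surely satisfies

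$$
f(\mathbf x_t)\le(1+o(1))\,\frac{\mu c_{\mu/\mu,\lambda}^2}{d}\,\frac{N^3(N-3)}{4j^2\zeta^{*2}}\,\frac{t}{\ln^2t}. \tag{1}
$$

Here $d$ is the ridge parameter, $\zeta^*$ is the normalised noise level of [3], and $j$ is the first positive zero of the Bessel function $J_{(N-5)/2}$. The constant is optimal: rules that know the distance from the axis come arbitrarily close to it with positive probability.

Several of the ideas used are classical. Deciding the escape of a random walk by comparing its drift with its variance goes back to Lamperti [10]; see also [12]. Logarithmic schedules tied to the height of a barrier are familiar from simulated annealing [8]. Solutions of Bellman's equation that blow up at a boundary are used for state constrained control by Lasry and Lions [11]. Finite-dimensional error bounds for a single step of an evolution strategy are given in [1]. The main difficulty here is that the mutation strength is arbitrary, so that the steps need not be small.

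The paper proceeds as follows. Section 2 specifies the model and collects estimates for a single step. Section 3 classifies the possible long term behaviours of the strategy. Section 4 derives the optimal progress and applies the result to cumulative step length adaptation and to nonisotropic mutations. Section 5 summarises the findings and lists what remains open.

## 2. Preliminaries

This section introduces the strategy and the admissible step length rules. It then describes the distribution of a step, and it solves a differential equation that will be seen to govern optimal control.

### 2.1. The $(\mu/\mu,\lambda)$-ES on the Noisy Ridge

Throughout, $N\ge4$, $1\le\mu<\lambda$, $d,\zeta>0$, and $p>2$ are fixed. Let $n=N-1$ and $q=p-2$. Write $\mathbf x=(x_1,\mathbf y)$ with $\mathbf y\in\mathbb R^n$, and let $R=\|\mathbf y\|$. The objective function, which is to be maximised, and the noise strength are

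$$
f(\mathbf x)=x_1-aR^2,\qquad \sigma_\epsilon=\zeta(2aR)^p=bR^p,\qquad a=\frac dN. \tag{2}
$$

In time step $t$ the strategy generates $\lambda$ offspring $\mathbf x_t+\sigma_t\mathbf z^{(i)}$ and observes the values $f(\mathbf x_t+\sigma_t\mathbf z^{(i)})+bR_t^pz_\epsilon^{(i)}$. The $z^{(i)}_\epsilon$ and the components of the $\mathbf z^{(i)}$ are independent and standard normal. The new search point is $\mathbf x_{t+1}=\mathbf x_t+\sigma_t\mathbf z^{(\mathrm{avg})}$, where $\mathbf z^{(\mathrm{avg})}$ averages the mutation vectors belonging to the $\mu$ largest observed values.

A *step length rule* is any way of choosing $\sigma_t\in(0,\infty)$ before the random numbers of step $t$ are drawn. The rule may be randomised, and it may use the entire history, the true value of $R_t$, and all parameters of the problem.

As usual, $c_{\mu/\mu,\lambda}$ is the expected mean of the $\mu$ largest of $\lambda$ independent standard normal variables, and $\zeta^*=\zeta d/(\mu c_{\mu/\mu,\lambda})$. Define

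$$
\tau=\frac{\sigma}{\sqrt\mu},\qquad \gamma=\sqrt\mu\,c_{\mu/\mu,\lambda},\qquad \kappa_0=\frac{4a\mu c_{\mu/\mu,\lambda}}{bq}. \tag{3}
$$

The state after a step is written $\mathbf x'=(x_1',\mathbf y')$, with $\mathbf y'=\mathbf y+\tau\mathbf W$ and $R'=\|\mathbf y'\|$. For given $\mathbf x$ and $\sigma$, the expected change of a function $V$ is $\mathcal LV=\mathrm E[V(\mathbf x')]-V(\mathbf x)$. The letter $C$ denotes positive constants that may change from line to line. They may depend on parameters already fixed, but not on the state, the mutation strength, or the time.

### 2.2. The Distribution of a Step

Let

$$
S=\sqrt{\sigma^2+b^2R^{2p}},\qquad g=\frac{c_{\mu/\mu,\lambda}\sigma^2}{S},\qquad \varepsilon=\frac{\sigma(R+\sigma)}{S}. \tag{4}
$$

The quantity $g$ approximates the expected progress, and $\varepsilon$ measures the influence of the transverse components on selection. As $S\ge\sigma$ and $S\ge bR^p$,

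$$
g\le\gamma\tau,\qquad 2agR\le\frac{\tau^2}{2}q\kappa_0R^{-q-1},\qquad \varepsilon\le R+\sigma. \tag{5}
$$

LEMMA 1. *The following hold for all $\mathbf x$ and $\sigma$.*

(a) *$g(1-C\varepsilon)\le\mathcal Lx_1\le g$ and $\mathrm E\|\mathbf x'-\mathbf x\|^2\le C\sigma^2$.*

(b) *$\|\mathcal L\mathbf y+2ag\mathbf y\|\le C\varepsilon gR$.*

(c) *Relative to the standard normal distribution, $\mathbf W$ has a positive density that is at most $\binom\lambda\mu$ and that differs from $1$ at $\mathbf w$ by at most $C\varepsilon(1+\|\mathbf w\|^2)$.*

(d) *For every unit vector $\mathbf e\in\mathbb R^n$ and every $u\ge0$,*
$$
\mathrm P(\mathbf e\cdot\mathbf W\ge u)\ge C^{-1}\exp\Big(-\tfrac12(u+1)^2-C(u+2)^2\big(R+\sigma(u+2)\big)^2\Big).
$$

(e) *For any $L,\delta>0$, the probability $\mathrm P(R'\ge L)$ is bounded away from zero on the set where $R\le L$ and $\sigma\ge\delta$.*

*Proof.* Write $\mathbf z^{(i)}=(z_1^{(i)},\mathbf w_i)$. The offspring are ranked by $X_i+h_i$, where

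$$
X_i=\frac{\sigma z_1^{(i)}+bR^pz_\epsilon^{(i)}}S,\qquad h_i=-\frac{2a\sigma\,\mathbf y\cdot\mathbf w_i+a\sigma^2\|\mathbf w_i\|^2}{S}.
$$

The $X_i$ are standard normal and independent of the $\mathbf w_i$, and $|h_i|\le C\varepsilon(1+\|\mathbf w_i\|^2)$.

The variable $z_1^{(i)}-\sigma X_i/S$ is centred and independent of the ranking. Hence $\mathcal Lx_1$ equals $\sigma^2/S$ times the expected mean of the selected $X_i$. That mean is at most the mean of the $\mu$ largest $X_i$, and it falls short of it by at most $2\max_i|h_i|$. This gives the first claim in (a). The second follows from $\|\mathbf z^{(\mathrm{avg})}\|\le\max_i\|\mathbf z^{(i)}\|$.

For fixed $\mathbf h\in\mathbb R^\lambda$ let

$$
Q(\mathbf h)=\binom\lambda\mu\,\mathrm P\big(X_i+h_i>X_k+h_k\text{ for all }i\le\mu<k\big).
$$

Being a Gaussian convolution of a bounded function, $Q$ is smooth with bounded derivatives. Clearly $Q(\mathbf 0)=1$ and $0<Q\le\binom\lambda\mu$. Differentiating the Gaussian density gives $\partial_iQ(\mathbf 0)=c_{\mu/\mu,\lambda}$ for $i\le\mu$. The inequality $\|\mathbf X-\mathbf h\|^2/2\le\|\mathbf X\|^2+\|\mathbf h\|^2$ gives $Q(\mathbf h)\ge C^{-1}e^{-\|\mathbf h\|^2}$. By exchangeability,

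$$
\mathrm E[\phi(\mathbf W)]=\mathrm E[\phi(\mathbf W_0)Q(\mathbf h)],\qquad \mathbf W_0=\frac1{\sqrt\mu}\sum_{i\le\mu}\mathbf w_i. \tag{6}
$$

The density in (c) is thus $\mathrm E[Q(\mathbf h)\mid\mathbf W_0=\mathbf w]$, and (c) follows from $|Q(\mathbf h)-1|\le C\|\mathbf h\|$.

For (b), split $\mathbf h=\mathbf h^{(1)}+\mathbf h^{(2)}$ into the parts that are linear and quadratic in the $\mathbf w_i$. By symmetry, $\mathrm E[\mathbf W_0Q(\mathbf h^{(2)})]=\mathbf 0$. Furthermore,

$$
Q(\mathbf h)-Q(\mathbf h^{(2)})=\nabla Q(\mathbf 0)\cdot\mathbf h^{(1)}+O\big(\|\mathbf h^{(1)}\|(\|\mathbf h^{(1)}\|+\|\mathbf h^{(2)}\|)\big).
$$

After multiplication by $\tau\mathbf W_0$, the first term has expectation $-2ag\mathbf y$. The second contributes $O(\varepsilon gR)$.

For (d), note that $\mathbf e\cdot\mathbf W_0$ is one coordinate of $(\mathbf w_1,\dots,\mathbf w_\lambda)$ in a suitable orthonormal basis. Restrict Eq. (6) to the event that this coordinate lies in $[u,u+1]$ and that the others have joint norm at most $1$. The event has probability at least $C^{-1}e^{-(u+1)^2/2}$, and on it $\|\mathbf h\|\le C(u+2)(R+\sigma(u+2))$.

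Finally, $R'\ge R+\tau\,\mathbf e\cdot\mathbf W$ for $\mathbf e=\mathbf y/R$, and for any unit vector $\mathbf e$ if $R=0$. Thus (e) follows from (d) for bounded $\sigma$. For large $\sigma$ it follows from (c), which gives $\mathrm P(R'<L)\le C\sigma^{-n}$. ∎

LEMMA 2. *Let $V\in C^2(\mathbb R^n)$. Suppose that at the current point $\|\nabla^2V(\mathbf y)\|\le B$, and that $\|\nabla^2V(\mathbf y+\mathbf u)-\nabla^2V(\mathbf y)\|\le B(e^{\|\mathbf u\|/\ell}-1)$ for all $\mathbf u$. If $\sigma\le\ell$, then*

$$
\Big|\mathcal LV-\frac{\tau^2}2\Delta V+2ag\,\mathbf y\cdot\nabla V\Big|\le C\varepsilon gR\|\nabla V\|+CB\sigma^2\Big(\varepsilon+\frac\sigma\ell\Big).
$$

*Proof.* Expand $V(\mathbf y+\tau\mathbf W)$ to second order. Lemma 1(b) handles the linear term and Lemma 1(c) the quadratic one. The remainder is at most $B\tau^3\ell^{-1}\|\mathbf W\|^3e^{\|\mathbf W\|}$, and its expectation is bounded by Lemma 1(c). ∎

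### 2.3. A Riccati Equation

Let $\nu=(N-3)/2$, let $j$ be the first positive zero of $J_{\nu-1}$, and let $s_0=j^2/(4\nu)$. The entire function

$$
\psi(s)=\Gamma(\nu)(\nu s)^{(1-\nu)/2}J_{\nu-1}(2\sqrt{\nu s})=1-s+\cdots
$$

solves $s\psi''+\nu\psi'+\nu\psi=0$. As $\nu-1>-1$, the product formula for Bessel functions [15, Chapter 15] gives $\psi(s)=\prod_{i\ge0}(1-s/s_i)$ with $0<s_0<s_1<\cdots$. Therefore $v_*=-\psi'/\psi=\sum_i(s_i-s)^{-1}$ increases from $1$ to $\infty$ on $[0,s_0)$. The differential equation for $\psi$ becomes

$$
\mathcal Rv_*=v_*^2,\qquad\text{where}\quad \mathcal Rv=v'+\nu\,\frac{v-1}{s}. \tag{7}
$$

Given a radius $r>0$ and a function $v$ with $v(0)=1$, put $s=s_0R^2/r^2$ and

$$
V(\mathbf y)=-\frac1{4a}\int_0^s\frac{v(u)-1}{u}\,\mathrm du,\qquad \varphi(r)=\frac{(N-3)a\gamma^2r^2}{j^2}. \tag{8}
$$

Differentiation gives $1-2a\,\mathbf y\cdot\nabla V=v$ and $\Delta V=-\gamma^2\mathcal Rv/(2\varphi(r))$. By Lemmas 1(a) and 2, the leading part of $\mathcal L(x_1+V)$ is

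$$
g+\frac{\tau^2}2\Delta V-2ag\,\mathbf y\cdot\nabla V=gv-\frac{\gamma^2\tau^2}{4\varphi(r)}\mathcal Rv. \tag{9}
$$

For $v=v_*$ and $g=\gamma\tau$, the maximum of this expression over $\tau$ is $\varphi(r)$ at every $R<r$. This identifies $\varphi(r)$ as the candidate for the best progress rate inside a tube of radius $r$.

## 3. Distance from the Ridge Axis

This section constructs a bounded function of $R$ whose expectation no choice of mutation strength can reduce. Boundedness then limits the total risk that a step length rule can take.

### 3.1. Far from the Axis

Let $\alpha=1/100$. For $m\in\{0,1/8\}$ define $\Phi_m(\mathbf x)=(mx_1^2+R^2)^\alpha R^{-3\alpha}$, so that $\Phi_0=R^{-\alpha}$.

LEMMA 3. *There is an $r_{\rm far}\ge1$ such that, for $R\ge r_{\rm far}$, all $\sigma$, and both values of $m$,*

$$
\mathcal L\Phi_m\le-C^{-1}\Phi_m\min(\sigma^2/R^2,1).
$$

*Proof.* Let $u=R^2/(mx_1^2+R^2)\in(0,1]$. As $n\ge3$, we have $2nu-4u^2\le2(n-3)+9/4$. Therefore

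$$
R^2\Delta\ln\Phi_m\le\alpha\big(2m+2nu-4u^2-3(n-2)\big)\le-\alpha/2 .
$$

Together with $\|\nabla\ln\Phi_m\|\le5\alpha/R$, this gives $\Delta\Phi_m\le-\alpha\Phi_m/(4R^2)$.

Let $\boldsymbol\xi=\sqrt\mu\,\mathbf z^{(\mathrm{avg})}$, $\omega=\tau/R$, and $Y=\Phi_m(\mathbf x+\tau\boldsymbol\xi)/\Phi_m(\mathbf x)$. Write $\mathrm E_0$ and $\|\cdot\|_k$ for the expectation and the $L^k$ norm when $\boldsymbol\xi$ is standard normal. In that case $\mathbf x+\tau\boldsymbol\xi$ is a Brownian motion at time $\tau^2$. The motion never hits the axis. With probability bounded away from zero it stays within $R/2$ of $\mathbf x$ up to time $R^2$. Itô's formula thus yields

$$
\mathrm E_0Y\le1-C^{-1}\min(\omega^2,1).
$$

Moreover, $Y\le(1+\omega\|\boldsymbol\xi\|)^{2\alpha}(R/R')^{3\alpha}$ and $\mathrm E_0[R/R']\le C/(1+\omega)$. Since $24\alpha\le1$, Hölder's inequality gives $\|Y\|_4\le C(1+\omega)^{-\alpha}$. On the event $\omega\|\boldsymbol\xi\|\le1/2$ we have $|Y-1|\le C\omega\|\boldsymbol\xi\|$, and the complement has probability at most $C\omega^4$. Hence $\|Y-1\|_2\le C\omega$.

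Now repeat the proof of Lemma 1(c) with $X_i=z_\epsilon^{(i)}$, taking for $h_i$ the whole noise-free fitness difference divided by $bR^p$. This shows that the true relative density of $\boldsymbol\xi$ is at most $\binom\lambda\mu$, and that it differs from $1$ by at most $C\sigma(1+R+\sigma)R^{-p}(1+\|\boldsymbol\xi\|^2)$.

The first of these bounds gives $\mathrm EY\le1/2$ whenever $\omega$ exceeds some constant $\omega_0$. For $\omega\le\omega_0$ and $R\ge1$, the second bound and the Cauchy–Schwarz inequality give $|\mathrm EY-\mathrm E_0Y|\le C\omega^2R^{-q}$. As $q>0$, the claim follows for large $R$. ∎

### 3.2. A Bounded Submartingale

LEMMA 4. *For every $\kappa>\kappa_0$ there are an $r_{\rm near}>0$ and a bounded, continuous, strictly increasing function $H$ on $[0,\infty)$, with $H(0)=0$ and $\ln H(r)\sim-\kappa r^{-q}$ as $r\to0$, such that $H(R)$ has the following properties for all $\sigma$.*

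(a) *$\mathcal LH\ge0$ everywhere. For $R$ in a compact subset of $(0,\infty)$, $\mathcal LH\ge C^{-1}\min(\sigma^2,1)$, with $C$ depending on the subset.*

(b) *If $R,r\le r_{\rm near}$, then $\mathcal LH\ge\frac12\min(\sigma^2,1)\,H(r)\,\mathrm P(\max(R,R')\ge r)$.*

*Proof.* Let $H_0(r)=\int_0^ru^{-1-\alpha}\exp(-\kappa u^{-q})\,\mathrm du$ for $r\ge0$, and let $H_0=0$ on the negative half-line. The function is bounded, $\ln H_0(r)\sim-\kappa r^{-q}$ as $r\to0$, and

$$
H_0''(r)/H_0'(r)=q\kappa r^{-q-1}-(1+\alpha)/r. \tag{10}
$$

Four regions are considered in turn.

*Large distances.* As $H_0$ is a convex function of $-r^{-\alpha}$, we have $\mathcal LH_0\ge-\alpha^{-1}\exp(-\kappa R^{-q})\mathcal L\Phi_0$. By Lemma 3, $H_0$ satisfies (a) for $R\ge r_{\rm far}$.

*Small distances and small steps.* Choose $\delta_0<1/2$ such that $H_0''>0$ and $|(\ln H_0'')'|\le Cr^{-q-1}$ on $(0,2\delta_0]$. For $0<R\le\delta_0$ let $W=\mathbf W\cdot\mathbf y/R$ and

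$$
\varrho(u)=H_0(R+u)-H_0(R)-H_0'(R)u.
$$

The function $\varrho$ is convex and nonnegative on $(-\infty,\delta_0]$, and it is at least $-H_0'(R)u$ beyond. As $R'\ge R+\tau W$, Lemma 1(b) and (c) give, for any $M\le\delta_0/\tau$,

$$
\mathcal LH_0\ge \mathrm E[\varrho(\tau W);|W|\le M]-H_0'(R)\big(2agR(1+C\varepsilon)+C\tau^3\big).
$$

Let $\tau_1=\min(\tau,\delta R^{q+1})$, where $\delta M\le1/2$. Convexity and the bound on $(\ln H_0'')'$ imply, for $|w|\le M$,

$$
\varrho(\tau w)\ge\frac\tau{\tau_1}\varrho(\tau_1w)\ge\tfrac12\tau\tau_1w^2e^{-C\delta M}H_0''(R).
$$

Fix $\kappa_1\in(\kappa_0,\kappa)$. Choose $M$ large and then $\delta$ small. By Lemma 1(c) and Eq. (10), for all sufficiently small $R$ and $\sigma$,

$$
\frac{\mathcal LH_0}{H_0'(R)}\ge\tfrac12q\kappa_1\tau\tau_1R^{-q-1}-2agR(1+C\varepsilon)-C\tau^3 .
$$

If $\tau_1=\tau$, the second inequality in (5) shows that the right hand side is at least $C^{-1}\tau^2R^{-q-1}-C\tau^3$. If $\tau_1<\tau$, the first inequality in (5) shows that it is at least $\tau(q\kappa_1\delta/2-CR-C\tau^2)$. In both cases it exceeds $\sigma^2$ once $R\le r_{\rm near}$ and $\sigma\le\bar\sigma$, for suitable $r_{\rm near},\bar\sigma<1$.

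By convexity $H_0(R)\le H_0'(R)$, so $\mathcal LH_0\ge\sigma^2H_0(R)$. As $\mathrm E[H_0(R')]=H_0(R)+\mathcal LH_0$, it follows that

$$
\mathcal LH_0\ge\tfrac12\sigma^2\,\mathrm E[H_0(R')]\ge\tfrac12\sigma^2H_0(R). \tag{11}
$$

This is trivially true for $R=0$ as well. It implies (a) and (b) for $H_0$ in this region.

*Intermediate distances and small steps.* For $r_{\rm near}\le R\le r_{\rm far}$ and $\sigma\le1$, Lemma 2 with $\ell=1$ and Eqs. (5) and (10) give

$$
\mathcal LH_0\ge\frac{\tau^2}2H_0'(R)\Big(\frac{n-2-\alpha}R+q(\kappa-\kappa_0)R^{-q-1}\Big)-C\sigma^3.
$$

After $\bar\sigma$ is reduced if necessary, this is at least $C^{-1}\sigma^2$ for $\sigma\le\bar\sigma$.

*The remaining steps.* Let $H=H_0+\Lambda\max(H_0-H_0(r_{\rm far}),0)$. The added term has nonnegative expected change in every state. For $R\le r_{\rm far}$ this is because the term vanishes there, and for $R\ge r_{\rm far}$ it follows from Jensen's inequality. All bounds above thus carry over to $H$. For $R\le r_{\rm far}$ and $\sigma\ge\bar\sigma$, the probability of $R'\ge r_{\rm far}+1$ is bounded away from zero by Lemma 1(e). A large enough $\Lambda$ therefore gives $\mathcal LH\ge\sup H_0$ in that region, which implies (a) and (b) there. ∎

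### 3.3. Long Term Behaviour

THEOREM 1. *For every step length rule and every initial point, almost surely one of the following occurs:*

(i) *$R_t\to0$ and $\sigma_t\to0$;*

(ii) *$\sigma_t\to0$ and $\mathbf x_t$ converges to a point off the axis;*

(iii) *$R_t\to\infty$ and $f(\mathbf x_t)\to-\infty$.*

*If $R_0>0$, the probability of* (i) *is bounded away from $1$ uniformly over all rules.*

*Proof.* By Lemma 4, $H(R_t)$ is a bounded submartingale. Hence $R_t$ has a limit $R_\infty\in[0,\infty]$, and

$$
\sum_t(\mathcal LH)_t<\infty\quad\text{almost surely}, \tag{12}
$$

where the index indicates evaluation at $\mathbf x_t$ and $\sigma_t$.

If $R_\infty=0$, then Eq. (12), Lemma 4(b) with $r=r_{\rm near}$, and Lemma 1(e) force $\sigma_t\to0$.

If $0<R_\infty<\infty$, then $\sum_t\sigma_t^2<\infty$ by Lemma 4(a). By Lemma 1, the conditional means and variances of the steps are $O(\sigma_t^2)$, so $\mathbf x_t$ converges.

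For the case $R_\infty=\infty$, start $\Phi_{1/8}(\mathbf x_t)$ at any fixed time and stop it as soon as $R_t<r_{\rm far}$. By Lemma 3 the result is a nonnegative supermartingale. So $\Phi_{1/8}(\mathbf x_t)$ is eventually bounded on $\{R_\infty=\infty\}$. This means $|x_{1,t}|=O(R_t^{3/2})$, whence $f(\mathbf x_t)\to-\infty$.

The last claim follows from $H(R_0)\le\mathrm P(R_\infty>0)\sup H$. ∎

In particular, a strategy whose mutation strength is constant, or merely bounded away from zero, loses the ridge for good with probability one. This holds at every positive noise level.

## 4. Optimal Progress

By Theorem 1, unbounded progress requires that the strategy close in on the axis. This section determines how slowly it can afford to do so.

### 4.1. The Maximal Progress Rate

Define

$$
r_*(t)=\Big(\frac{\kappa_0}{\ln t}\Big)^{1/q}=\frac N{2d}\Big(\frac{N}{q\zeta^*\ln t}\Big)^{1/q},\qquad \tau_*(t)=\Big(\frac p2\Big)^{p/(2q)}\frac{r_*(t)}{\sqrt{q\ln t}}, \tag{13}
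$$

and

$$
\varphi_{\max}(t)=\begin{cases}\dfrac{(N-3)\,a\gamma^2}{j^2}\,r_*(t)^2&\text{if }2<p\le4,\\[2mm] \gamma\,\tau_*(t)&\text{if }p>4.\end{cases} \tag{14}
$$

THEOREM 2. (a) *For every step length rule and every initial point, almost surely*

$$
\limsup_{t\to\infty}\frac{f(\mathbf x_t)}{t\,\varphi_{\max}(t)}\le1.
$$

(b) *Let $p\ne4$ and $\eta\in(0,1)$. For every initial point there is a rule, with $\sigma_t$ a function of $t$ and $R_t$, such that with positive probability*

$$
\liminf_{t\to\infty}\frac{f(\mathbf x_t)}{t\,\varphi_{\max}(t)}\ge1-\eta .
$$

*If the initial point is on the axis, the probability can be made arbitrarily close to $1$. For $p=4$ the same holds with some positive constant in place of $1-\eta$.*

The two cases in Eq. (14) reflect two ways of losing the ridge. Radius $r_*(t)$ is the distance from which the chance of diffusing away is roughly $1/t$. For $p<4$ the optimal steps are so short that only this risk matters. For $p>4$ the binding risk is that of a single exceptionally long mutation.

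### 4.2. The Upper Bound

*Proof of Theorem 2(a).* Only case (i) of Theorem 1 needs to be considered. In that case $R_t$ and $\sigma_t$ exceed any given positive constant only finitely often. Those steps contribute $O(1)$ to the sums below and are disregarded. The martingale part of $x_{1,t}$ has conditional variances of at most $C\sigma_t^2$. The strong law for martingales and Lemma 1(a) give

$$
f(\mathbf x_T)\le x_{1,T}\le\sum_{t<T}g_t+o(T^{2/3}). \tag{15}
$$

Fix $\eta\in(0,1/2)$.

*The case $p\le4$.* Let $r'=(1+\eta)r_*(T)$ and $r=(1+2\eta)r_*(T)$. On the ball $R\le r'$ define $V$ by Eq. (8) with $v=v_*$. Extend it in the form $V(\mathbf y)=\tilde V(\mathbf y/r)$, where $\tilde V$ is smooth, compactly supported, and independent of $T$. As $V$ is bounded uniformly in $T$, Azuma's inequality and the Borel–Cantelli lemma show that $\sum_{t<T}(\mathcal LV)_t=O(T^{2/3})$ almost surely. It therefore suffices to bound the sum of $g+\mathcal LV$.

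Call a step regular if $R\le r'$ and $\sigma\le\delta r$. For such a step apply Lemma 2 with $B=C/r^2$ and $\ell=r$. The error is at most $Crg+C(r+\delta)\sigma^2/r^2$, where $C$ does not depend on $\delta\le1$. Recall that $v_*\ge1$ and that $\varphi(r)$ is proportional to $r^2$. For small $\delta$ and large $T$, Eqs. (5), (7), and (9) thus give

$$
g+\mathcal LV\le(1+\eta)\gamma\tau v_*-(1-\eta)\frac{\gamma^2\tau^2v_*^2}{4\varphi(r)}\le\frac{(1+\eta)^2}{1-\eta}\varphi(r).
$$

For any other step, either $R>r'$ or $r'/\tau\le\sqrt\mu/\delta$. By Lemma 1(d), $\mathrm P(\max(R,R')\ge r')\ge C^{-1}$. Choose $\kappa\in(\kappa_0,(1+\eta)^q\kappa_0)$ in Lemma 4. Then $H(r')\ge T^{-\theta}$ for some $\theta<1$ and all large $T$. By Lemma 4(b) and Eq. (12), the sum of $\sigma_t^2$ over the irregular steps before $T$ is $O(T^\theta)$.

For an irregular step $S\ge C^{-1}r^p$. Taylor's formula and Lemma 1(b) therefore give

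$$
g+|\mathcal LV|\le Cg+C\sigma^2/r^2\le C\sigma^2r^{-p}.
$$

All irregular steps together contribute $O(T^\theta r^{-p})=o(T\varphi_{\max}(T))$. Letting $\eta\to0$ proves the claim.

*The case $p>4$.* Let $\hat r=(p/2)^{1/q}r_*(T)$ and $\tau_*=\tau_*(T)$. Then

$$
\kappa_0\hat r^{-q}=\frac2p\ln T,\qquad \frac{\hat r^2}{2\tau_*^2}=\frac qp\ln T, \tag{16}
$$

and these two quantities add up to $\ln T$. A step with $\tau\le(1+\eta)\tau_*$ has $g\le(1+\eta)\varphi_{\max}(T)$.

For any other step with $R,\sigma\le\delta$, apply Lemma 1(d) with $u=\hat r/\tau$. As $\sigma u=\sqrt\mu\,\hat r\to0$,

$$
\mathrm P(R'\ge\hat r)\ge T^{-(q/p)(1+\eta)^{-2}-C\delta^2-o(1)}.
$$

If $\delta$ is small and $\kappa$ is close to $\kappa_0$, it follows that $H(\hat r)\,\mathrm P(R'\ge\hat r)\ge T^{-\theta}$ for some $\theta<1$ and all large $T$. As before, the sum of $\sigma_t^2$ over those steps is $O(T^\theta)$. Each of them has $g\le C\sigma^2/\tau_*$, so their contribution to Eq. (15) is negligible. Letting $\eta\to0$ completes the proof. ∎

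### 4.3. Rules that Approach the Bound

The maximiser in Eq. (9) is $\gamma\tau=2\varphi(r)/v_*$, which vanishes at $R=r$. The following lemma turns a regularised version of that choice into a step length rule. Let

$$
I(r,\tau)=\inf_{u\ge0}\Big(\frac{u^2}2+\kappa_0(r+\tau u)^{-q}\Big).
$$

LEMMA 5. *Let each of $r_k$ and $A_k$ be a positive multiple of a negative power of $k$. Suppose that*

$$
A_k\le2\varphi(r_k),\qquad r_k^p=o(A_k),\qquad \liminf_{k\to\infty}\frac{I(r_k,A_k/\gamma)}{k\ln2}>1 .
$$

*For every $\eta>0$ there is a rule, with $\sigma_t$ a function of $t$ and $R_t$, such that with positive probability*

$$
\liminf_{t\to\infty}\frac{f(\mathbf x_t)}{t\,A_{\lfloor\log_2t\rfloor}}\ge1-\eta-\lim_{k\to\infty}\frac{A_k}{4\varphi(r_k)}.
$$

*For an initial point on the axis, the probability can be made arbitrarily close to $1$.*

*Proof.* We may assume that $\eta$ is small. Divide time into epochs $k=k_0,k_0+1,\dots$ of $2^k$ steps each, with $k_0$ large. Within epoch $k$ write $r=r_k$, $A=A_k$, and $K=\ln^2k$.

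*The rule.* Let $w$ agree with $v_*$ until it reaches the value $K$, which happens before $s_0$. From there on let $w$ solve $\mathcal Rw=Kw$, so that $Kw/2\le w'\le Kw$. Fix a smooth function $\chi$ with $0\le\chi'\le1$ that is the identity on $[0,2s_0]$ and constant on $[4s_0,\infty)$. Put $v=w\circ\chi$.

Then $v'$ is Lipschitz, and $v$ is independent of $k$ on $[0,s_0/2]$. Since $\chi(s)\le s$ and $w'\ge0$, we have $\mathcal Rv\le(\mathcal Rw)\circ\chi$. Together with the differential equation for $w$, this gives

$$
1\le v\le Ke^{4s_0K},\quad 0\le\mathcal Rv\le v\min(v,K),\quad |v'|\le CKv,\quad |v''|\le CK^2v, \tag{17}
$$

the last bound holding almost everywhere. Regard $v$ as a function of $R$ through $s=s_0R^2/r^2$. It is constant for $R\ge2r$. For $R\ge(1+\eta)r$ it is at least $e^{\eta s_0K/2}$, which grows faster than any power of $k$.

The rule chooses the unique $\sigma$ for which $g=A/v$. From $\gamma^2\tau^2=c_{\mu/\mu,\lambda}gS\le g\gamma\tau+CgR^p$ it follows that

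$$
\gamma^2\tau^2\le g^2+CgR^p. \tag{18}
$$

For $R\le2r$ this gives $\tau\le(1+o(1))A/\gamma\le Cr^2$. For $(1+\eta)r\le R\le1$, both $\sigma$ and $\varepsilon$ decrease faster than any power of $k$, uniformly in $R$.

*Confinement.* As $\eta$ is small, there is a $\kappa<\kappa_0$ such that $\theta=(\kappa/\kappa_0)(1+\eta)^{-q}<1$ satisfies

$$
\sum_k2^ke^{-\theta I_k}<\infty,\qquad I_k=I(r_k,A_k/\gamma).
$$

Let $G(R)=\exp(-\kappa R^{-q})$, and let $L\le1$ be a small constant.

If $R\le(1+\eta)r$, then $R'\le(1+\eta)(r+A\|\mathbf W\|/\gamma)$. The definition of $I$ gives $G(R')\le\exp(-\theta I_k+\theta\|\mathbf W\|^2/2)$. By Lemma 1(c), $\mathcal LG\le Ce^{-\theta I_k}$.

Now let $(1+\eta)r\le R\le L$, and put $\ell=R^{q+1}/(q\kappa)$. The function $G(R)R^{-3q-3}$ is increasing on $(0,L]$, and $\ln G$ is concave. It follows that $\|\nabla^3G(\mathbf y+\mathbf u)\|\le CG(R)R^{-3q-3}e^{\|\mathbf u\|/\ell}$ for all $\mathbf u$. Lemma 2 thus applies with $B=CG(R)R^{-2q-2}$. As $S=(1+o(1))bR^p$, it yields

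$$
\mathcal LG=\frac{\tau^2}2G'(R)R^{-q-1}\big(q(\kappa-\kappa_0)+(n-2-q)R^q+o(1)\big),
$$

uniformly in $R$ as $k\to\infty$. This is negative if $L$ is small and $k_0$ is large.

Hence $G(R_t)$, plus the sum of the bounds $Ce^{-\theta I_k}$ over all steps still to come, is a nonnegative supermartingale until $R_t$ first exceeds $L$. For $R_0\le L$,

$$
\mathrm P\Big(\sup_tR_t>L\Big)\le\frac{1}{G(L)}\Big(G(R_0)+C\sum_{k\ge k_0}2^ke^{-\theta I_k}\Big).
$$

For $R_0=0$ the bound tends to zero as $k_0\to\infty$. From any other initial point, make one preliminary step with $\sigma=1$. By Lemma 1(c), it ends with positive probability at a point where $G(R)<G(L)/2$.

*Progress.* Define $V$ by Eq. (8), and let $U=v/\max(r,R)^2$. For $R\ge2r$, the function $V$ equals $-(v-1)\ln(R)/(2a)$ plus a constant. Together with (17), this shows that almost everywhere

$$
\|\nabla^2V\|\le CKU,\qquad \|\nabla^3V\|\le CK^2U/r,\qquad \|\nabla\ln U\|\le CK/r.
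$$

Lemma 2 therefore applies with $B=CKU$ and $\ell=r/(CK)$. For $R\le L$ we have $gR\|\nabla V\|\le CA$ and $\varepsilon+\sigma/r\le Cr$. By Eq. (18), we also have $U\sigma^2\le CA$. The errors in Lemmas 1(a) and 2 are thus $O(AK^2r)=o(A)$. Equations (9), (17), and (18) give

$$
\mathcal L(x_1+V)\ge A-\frac{A^2}{4\varphi(r)}-\frac{CAR^p}{r^2}\,\frac{\mathcal Rv}v-o(A).
$$

For $R\le2r$, the third term is $O(AKr^q)=o(A)$. For $2r\le R\le L$ we have $\mathcal Rv/v\le\nu/s$, so that the term is at most $CAL^q$, with $C$ independent of $L$. If $L$ is small and $k_0$ is large, then for all $R\le L$

$$
\mathcal L(x_1+V)\ge A\Big(1-\eta-\frac{A}{4\varphi(r)}\Big).
$$

By (17), both $\sup\|\nabla V\|$ and $\sup_{R\le L}|V|$ are at most $2^{o(k)}$. The martingale part of $x_1+V$ over epoch $k$, stopped when $R_t$ first exceeds $L$, thus has variance at most $2^{k+o(k)}$. By Kolmogorov's inequality and the Borel–Cantelli lemma, its absolute value stays below $2^{2k/3}$ in all but finitely many epochs.

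On the event $\sup_tR_t\le L$, the gain in $x_1$ over any initial part of epoch $k$ is therefore at least the accumulated drift minus $O(2^{2k/3})$. Summing over the epochs and using $f\ge x_1-aL^2$ proves the lemma. ∎

*Proof of Theorem 2(b).* It remains to choose $r_k$ and $A_k$. In each case the first two hypotheses of Lemma 5 follow by comparing powers of $k$, and $\eta$ can be taken arbitrarily small.

For $p<4$ take $r_k=(1-\eta)r_*(2^k)$ and $A_k=2\varphi(r_k)$. In the infimum defining $I$, values $u\ge2\sqrt k$ give at least $2k$. For $u\le2\sqrt k$ we have $A_ku/\gamma=O(r_k^2\sqrt k)=o(r_k)$, because $q<2$. The third hypothesis follows. The resulting rate is $(1-2\eta)(1-\eta)^2\varphi_{\max}$.

For $p=4$ take $r_k=\delta r_*(2^k)$ and $A_k=2\varphi(r_k)$. For $u\le2\sqrt k$ we now have $r_k+A_ku/\gamma\le(\delta+C\delta^2)r_*(2^k)$. The third hypothesis holds for small $\delta$, and the rate is $(1-2\eta)\delta^2\varphi_{\max}$.

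For $p>4$ take $A_k=(1-\eta)\gamma\tau_*(2^k)$ and $r_k=k^{-\beta}$ with $1/q<\beta<p/(4q)$. Then $A_k=o(\varphi(r_k))$ and $r_k=o(r_*(2^k))$. The infimum $I(0,\tau_*(T))$ is attained at $\tau_*u=\hat r$, and it equals $\ln T$ by Eq. (16). Moreover, $I(0,\tau)$ is proportional to $\tau^{-2q/p}$. Rescaling $u$ by $\sqrt k$ thus shows that

$$
\frac{I(r_k,A_k/\gamma)}{k\ln2}\to(1-\eta)^{-2q/p}>1 .
$$

The rate is $(1-\eta)^2\varphi_{\max}$. ∎

### 4.4. Consequences

*Cubic noise.* For $p=3$, Theorem 2(a) is Eq. (1). For example, $j=\pi/2$ for $N=4$. The optimal progress rate in that dimension, in units of $\mu c_{\mu/\mu,\lambda}^2/d$, is $64/(\pi\zeta^*\ln t)^2$. The nearly optimal rules take their longest steps on the axis and shorten them, essentially in proportion to $1/v_*$, as the search point approaches the wall of a slowly shrinking tube.

The positive rates found in [3] arise from letting $N\to\infty$ before $t\to\infty$, and the two limits do not commute. For large $N$ we have $j\sim N/2$, so that the normalised rate in Eq. (1) is close to $(N/(\zeta^*\ln t))^2$. The stationary rates given by Eqs. (18) and (22) of [3] are at most $1/(4\zeta^{*2})$. The two expressions become comparable only when $\ln t$ is of order $N$.

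*Cumulative step length adaptation.* The rule studied in [3] maintains a search path $\mathbf s$. With $0<c\le1$ and $D>0$, it updates

$$
\mathbf s\leftarrow(1-c)\mathbf s+\sqrt{\mu c(2-c)}\,\mathbf z^{(\mathrm{avg})},\qquad \sigma\leftarrow\sigma\exp\Big(\frac{\|\mathbf s\|^2-N}{2DN}\Big).
$$

COROLLARY 1. *For this rule there is a $\theta<1$ such that almost surely $f(\mathbf x_t)\le t^\theta$ for all large $t$.*

*Proof.* Only case (i) of Theorem 1 matters. Choose a unit vector $\mathbf e\in\mathbb R^n$ that has a nonnegative inner product with the transverse part of $\mathbf s$. For $R,\sigma\le1/2$ define $u>0$ by

$$
c(2-c)u^2=N+2DN\ln(1/\sigma).
$$

If $\mathbf e\cdot\mathbf W\ge u$, the next mutation strength is at least $1$. As $\sigma u$ is bounded, Lemma 1(d) shows that this has probability at least $C^{-1}\sigma^m$ for some constant $m\ge3$. In case (i) it happens only finitely often, so $\sum_t\sigma_t^m<\infty$ by the conditional Borel–Cantelli lemma. Hölder's inequality gives $\sum_{t<T}g_t\le C\sum_{t<T}\sigma_t=O(T^{1-1/m})$, and Eq. (15) completes the proof. ∎

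*Nonisotropic mutations.* It is suggested in [3] that mutations elongated along the axis should be of particular value under superquadratic noise. For a covariance matrix of fixed shape, that suggestion can now be examined.

COROLLARY 2. *Let the transverse components of all mutation vectors be multiplied by a constant $\omega>0$. Then Theorem 2 holds with $\varphi_{\max}$ unchanged if $p\le4$, and with $\varphi_{\max}/\omega$ if $p>4$.*

*Proof.* In the coordinates $(x_1,\mathbf y/\omega)$ the mutations are isotropic, and $a$ and $b$ become $a\omega^2$ and $b\omega^p$. By Eqs. (3) and (13), both $r_*$ and $\tau_*$ are divided by $\omega$. The product $ar_*^2$ is unchanged. ∎

For cubic noise, therefore, no fixed elongation along the axis improves even the constant in Eq. (1).

## 5. Conclusions and Outlook

The best possible step length control for the $(\mu/\mu,\lambda)$-ES has been studied on the parabolic ridge in fixed dimension $N\ge4$, with noise that grows like the $p$th power of the search point's distance from the axis. For every $p>2$ and every positive noise level, the strategy must converge prematurely, lose the ridge, or approach the axis with vanishing steps. In the last case its progress is slower than linear by at least a power of $\ln t$. The optimal power has been found for all $p>2$, and it changes its form at $p=4$. The optimal constant has been found for all $p\ne4$.

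Several questions remain. First, the constant for $p=4$, where both ways of losing the ridge matter at once, has not been determined. Second, the estimates are not uniform in $N$, and horizons that grow exponentially with $N$ should connect the present results with those in [3]. Third, the rules in Section 4.3 use the true distance from the axis, and it is not known how closely a rule that sees only fitness values can approach them. Finally, the analysis does not cover noise strengths that differ between the offspring of one generation, individual mutation strengths as used in mutative self-adaptation, or covariance matrices whose shape keeps changing. For cubic noise, Corollary 2 suggests that any long term advantage of covariance matrix adaptation has to come from such continued change.
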